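# The transmission cost of rapid stabilization for a wave equation with boundary disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guzmán, Huerta and Parada stabilized an unstable wave equation at any rate, despite an unknown boundary disturbance, using exact measurements at every instant. We determine how far this can be carried when the sensor reaches the actuator only at discrete instants. Suppose that the coefficients are bounded, that the disturbance of the boundary force or velocity lies in $W^{k,1}(0,\infty)$, and that the initial condition lies in $H^{r+1}\times H^r$, with integers $1\le r\le k$. For $d>0$, the least worst-case number of transmissions in $[0,T]$ that gives energy $O(e^{-2dt})$ has exact order $e^{dT/k}$ with event triggering and $e^{2dT/(2k-1)}$ with a fixed clock. If each tick of the clock carries one bit, the order is $e^{\gamma T}$, where
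$$\gamma=\max\Big\{\frac{2d}{2k-1},\frac{d+\bar\lambda}{r}\Big\}$$
and $\bar\lambda$ is the mean anti-damping. The lower bounds hold for every causal controller of the given type. The matching constructions assume an exact model and a noise-free sensor.

## 1 Introduction

**Background.** A feedback law can react only to what it has been told about the plant. For a controllable finite-dimensional linear system, finitely many bits per unit time are enough to impose a given decay rate, and the least such number is known [1, 2]. Boundary feedback laws for partial differential equations are usually written as if exact measurements reached the actuator at every instant. This matters most when an unknown disturbance must be rejected, because the disturbance keeps producing new information.

**The disturbed wave equation.** Let $L>0$ and let $\lambda,\alpha,\beta\in L^\infty(0,L)$ be real. Consider
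$$u_{tt}=u_{xx}+2\lambda(x)u_t+\alpha(x)u_x+\beta(x)u,\qquad u(t,0)=0,\qquad (u,u_t)(0)=(u_0,u_1),\tag{1.1}$$
for $t>0$ and $0<x<L$. A control $U$ and an unknown disturbance $p$ enter in one of two ways.

- Dirichlet–Dirichlet case (DD): $u(t,L)=p(t)+U(t)$, with $p(0)=0$ and $U(0)=u_0(L)$.
- Dirichlet–Neumann case (DN): $u_x(t,L)=p(t)+U(t)$.

The energy and the mean anti-damping are
$$E(t)=\frac12\int_0^L(u_t^2+u_x^2)\,dx,\qquad \bar\lambda=\frac1L\int_0^L\lambda\,dx.$$

For regular coefficients and compatible initial conditions in $H^2\times H^1$, Guzmán, Huerta and Parada [3] obtain $E(t)\le Ce^{-2dt}E(0)$ for any prescribed $d>0$. They assume a known bound on $|p|$, vanishing conditions at $t=0$, and $p\in W^{2,1}(0,\infty)$ in case DD or $p\in W^{3,1}(0,\infty)$ in case DN. Their law adds to the backstepping feedback of [4] a term containing the multivalued sign of the present boundary traces. The rate is already arbitrary, so we ask how much of this measurement can be dispensed with.

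To treat both cases together, put $(q,W)=(p',U')$ in case DD and $(q,W)=(p,U)$ in case DN. Then
$$v=q+W$$
is the velocity or the force at $x=L$. Fix integers $1\le r\le k$. A *datum* is a triple $(u_0,u_1,p)$ with $(u_0,u_1)\in H^{r+1}\times H^r$ and $u_0(0)=0$, where $p\in W^{k+1,1}(0,\infty)$ in case DD and $p\in W^{k,1}(0,\infty)$ in case DN. In both cases $q\in W^{k,1}(0,\infty)$. Let $\mathcal D_R$ be the closed ball of radius $R$ for the sum of these norms. A datum is *at rest* if $u_0=u_1=0$. The regularity assumed in [3] is $r=1$, with $k=1$ in case DD and $k=3$ in case DN.

**Rapid stabilization with sampled information.** A *sampled controller* assigns to each datum a command $W\in L^2_{\rm loc}[0,\infty)$ and a finite or infinite list of transmissions $(t_j,m_j)$. The instants $0<t_1<t_2<\cdots$ have no finite accumulation point, and the messages $m_j$ are arbitrary. Only causality is required.

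**(C1)** Two data with the same initial condition and the same $p$ on $[0,t]$ produce the same transmissions in $[0,t]$.

**(C2)** Two data that produce the same transmissions in $[0,t)$ produce the same $W$ a.e. on $(0,t)$.

Thus the sensor may use the whole past trajectory, from which the past of $p$ can be read. The receiver, located at the actuator, may play any waveform between transmissions. No linearity, continuity or measurability in the datum is assumed. This general class is the *event-triggered* one. We single out three subclasses.

- *Self-triggered:* the list is infinite, and $t_{j+1}$ is determined by the initial condition and $p|_{[0,t_j]}$.
- *Time-triggered:* the instants form an infinite sequence independent of the datum, called the *clock*.
- *Binary:* the controller is time-triggered and $m_j\in\{0,1\}$.

Let $N_R(T)$ be the supremum over $\mathcal D_R$ of the number of transmissions in $[0,T]$. For a clock we write $N(T)$.

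A controller *achieves the rate* $d$ if, for every $R$, there is $C_R$ such that
$$E(t)\le C_Re^{-2dt}\quad\text{for all }t\ge0\text{ and all data in }\mathcal D_R.\tag{1.2}$$
It *weakly achieves* $d$ on $\mathcal D_R$ if each datum in $\mathcal D_R$ gives $E(t)=O(e^{-2dt})$, with a constant that may depend on the datum. Our constructions give (1.2), while our lower bounds assume only the weak property on one ball. The factor $E(0)$ of [3] cannot be kept with a clock, since a disturbance switched on between two ticks moves a string that was at rest.

**Earlier work.** Table 1 lists the closest results we know.

| Setting | Type of result | References |
|---|---|---|
| Waves with a boundary disturbance | Exponential decay, continuous measurement | [3, 5, 6] |
| Finite dimension, or finite-dimensional unstable part | Minimal bit rate or entropy | [1, 2, 7] |
| Sampled or quantized infinite-dimensional systems | Sufficient conditions for stability | [8, 9, 10] |
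| Event triggering with a bounded control operator | Stability, and an obstruction to dwell times | [11] |

*Table 1. Related results.*

The obstruction in [11] concerns a model of an anti-damped wave equation under zero-order hold. It shows that no triggering rule has both bounded trajectories and a dwell time independent of the data, but it does not give the order of the required number of transmissions. The finite entropy formulas do not cover (1.1) with $\bar\lambda>0$, where the essential spectrum is unstable. We know of no matching upper and lower bounds in that situation, nor for rejecting the disturbances of [3] at a prescribed rate.

**Contribution of this paper.** For $d>0$, the least number of transmissions in $[0,T]$ lies, for large $T$, between two constant multiples of $e^{\gamma T}$, with $\gamma$ given in Table 2.

| Controller | Exponent | DD, $k=r=1$ | DN, $k=3$ |
|---|---|---|---|
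| Event-triggered (Theorem 4.1) | $d/k$ | $d$ | $d/3$ |
| Time- or self-triggered (Theorem 3.1) | $\frac{2d}{2k-1}$ | $2d$ | $2d/5$ |
| Binary (Theorem 5.1) | $\max\{\frac{2d}{2k-1},\frac{d+\bar\lambda}r\}$ | $\max\{2d,d+\bar\lambda\}$ | $\max\{\frac{2d}5,\frac{d+\bar\lambda}r\}$ |

*Table 2. Optimal exponents.*

The regularity of $p$, which serves in [3] to prove well-posedness, therefore fixes the cost of the result. Event triggering saves an exponential factor over every clock. The coefficients of the equation enter the exponent only when bits are counted, and then only through $\bar\lambda$. If $\bar\lambda>0$, even keeping the energy bounded takes exponentially many bits.

Several ingredients are borrowed. The gap between the first two rows comes from the classical gap between free-knot and fixed-knot approximation [12, 13]. Counting commands is the usual route to a data-rate bound [1, 2], and adjustable quantizers come from [14]. Lemma 2.1 is a version of classical facts on one-dimensional hyperbolic systems [15, 16]. The new points are the closed-loop lower bounds and the causal schemes that match them without a logarithmic loss.

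**Organization of this paper.** Section 2 reduces (1.1) to a recursion. Sections 3, 4 and 5 treat the time-triggered, event-triggered and binary cases. Each gives the feedback design, then the lower bound, then the resulting theorem. Section 6 discusses limitations.

## 2 Well-posedness and reduction

Put
$$\ell=2L,\qquad I_n=[n\ell,(n+1)\ell),\qquad Y=L^2(0,\ell),\qquad \rho=e^{\bar\lambda\ell},\qquad\delta=e^{-d\ell}.$$
For a function $f$ of time, write $f_n=f(n\ell+\cdot)\in Y$. The letters $c,C$ denote positive constants independent of the running indices and times.

### 2.1 Well-posedness

Extend $u,\alpha$ oddly and $\lambda,\beta$ evenly to $(-L,L)$, and let $\zeta=u_t+u_x$. The odd and even parts of $\zeta$ are $u_t$ and $u_x$. Hence $(u,u_t)\mapsto\zeta$ maps the energy space $X=\{(f,g)\in H^1\times L^2:f(0)=0\}$ isomorphically onto $L^2(-L,L)$, with $\|\zeta\|^2=4E$. Equation (1.1) becomes
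$$\zeta_t=\zeta_x+b\zeta+B\zeta,\qquad \zeta(t,L)=\sigma\zeta(t,-L)+2v(t),\tag{2.1}$$
where $\sigma=1$ in case DD, $\sigma=-1$ in case DN, and
$$b=\lambda+\frac\alpha2,\qquad (B\zeta)(x)=\Big(\frac\alpha2-\lambda\Big)\zeta(-x)+\frac\beta2\int_{-x}^x\zeta .$$
Solutions are understood along the characteristics of (2.1). Note that $\exp\int_{-L}^Lb=\rho$.

**Lemma 2.1.** *Each initial condition in $X$ and each $v\in L^2_{\rm loc}[0,\infty)$ give a unique solution in $C([0,\infty);X)$. There are an isomorphism $\Xi:X\to Y$ and a Hilbert–Schmidt operator $K$ on $Y$ such that $z_n=\Xi(u,u_t)(n\ell)$ satisfies*
$$z_{n+1}=Mz_n+v_n,\qquad M=\sigma\rho I+K,\qquad \sup_{I_n}E^{1/2}\le C(\|z_n\|+\|v_n\|).\tag{2.2}$$

**Proof.** It suffices to work on $[0,\ell]$. Let $\zeta^0$ solve (2.1) with $B$ deleted, and let $S(t)$ be the group obtained when also $v=0$. Extend functions of $x\in(-L,L)$ with period $\ell$, and put $\phi(x)=|\zeta(0,x)|+|v(x+L)|$ on $(-L,L)$. Integration along the lines $x+t=\text{const}$ gives
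$$|S(t)f|(x)\le C|f(x+t)|,\qquad|\zeta^0(t,x)|\le C\phi(x+t),$$
$$\zeta^0(\ell,x)=\sigma\rho\,\zeta(0,x)+2e^{\int_x^Lb}\,v(x+L).$$
Duhamel's formula reads $\zeta=\zeta^0+\mathcal T\zeta$, where $\mathcal Tf(t)=\int_0^tS(t-s)Bf(s)\,ds$. The Volterra series $\sum_m\mathcal T^m\zeta^0$ gives existence, uniqueness and $\sup_t\|\zeta(t)\|\le C\|\phi\|_{L^2}$.

The reflection in $B$ has a smoothing effect:
$$|\mathcal T\zeta^0|(t,x)\le C\int_0^t\big(\phi(2s-x-t)+\|\phi\|_{L^1}\big)\,ds\le C\|\phi\|_{L^2}.$$
Since $B$ and $S(t)$ are also bounded on $L^\infty$, summing the series yields $\|\zeta(\ell)-\zeta^0(\ell)\|_{L^\infty}\le C\|\phi\|_{L^2}$. A bounded operator from $L^2$ to $L^\infty(-L,L)$ is Hilbert–Schmidt as a map into $L^2$. Therefore
$$\zeta(\ell)=(\sigma\rho I+K_0)\zeta(0)+\Phi v,$$
where $K_0$ is Hilbert–Schmidt and $\Phi$ is a compact perturbation of an isomorphism.

We show that $\Phi$ is injective. Suppose $\zeta(0)=\zeta(\ell)=0$, and extend $\zeta$ by zero to all times. The values of $B\zeta$ on $(-a,a)$ depend only on those of $\zeta$ on $(-a,a)$. The energy inequality on the triangles $|x|<L-t$ and $|x|<t-L$ therefore shows that $\zeta=0$ where $|t-L|>|x|$. Almost every characteristic crosses $x=0$ inside this region. With $f=b\zeta+B\zeta$, we get
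$$\zeta(t,x)=-\int_0^xf(t+x-y,y)\,dy.$$
Let $F(x)=\int_{-x}^x\|f(\cdot,y)\|_{L^2(\mathbb R)}\,dy$ for $0\le x\le L$. Then $\|\zeta(\cdot,\pm x)\|_{L^2(\mathbb R)}\le F(x)$, so $F'\le CF$. Since $F(0)=0$, we obtain $\zeta=0$ and $v=0$.

By the Fredholm alternative, $\Phi$ is an isomorphism. Take $\Xi(u,u_t)=\Phi^{-1}\zeta$ and $K=\Phi^{-1}K_0\Phi$. ∎

By (2.2), $E(t)=O(e^{-2dt})$ holds if and only if $\|z_n\|=O(\delta^n)$. In that case $v_n=z_{n+1}-Mz_n$ gives
$$\|v\|_{L^2(t,t+\ell)}=O(e^{-dt}).\tag{2.3}$$

### 2.2 Two tools

The first tool reduces feedback design to estimation. The state of the uncontrolled plant at time $n\ell$ is
$$y_n=M^nz_0+\sum_{j<n}M^{n-1-j}q_j.$$
It is linear in the datum, and the sensor knows it at time $n\ell$.

**Lemma 2.2.** *Let $d\in\mathbb R$. Suppose that the receiver can compute a value $\hat q(t)$ from the transmissions in $[0,t]$, and a vector $\hat y_n$ from those in $[0,(n+1)\ell)$, such that on each $\mathcal D_R$*
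$$\|q_n-\hat q_n\|+\|y_n-\hat y_n\|\le C_R\delta^n\qquad(n\ge0).\tag{2.4}$$
*Then these transmissions support a command that achieves the rate $d$.*

**Proof.** Take $W=-\hat q+g$, where $g_0=0$ and
$$g_{n+1}=-M(M\hat z_n+g_n),\qquad \hat z_n=\hat y_n+\sum_{j<n}M^{n-1-j}W_j.$$
This command satisfies (C2), and $z_n-\hat z_n=y_n-\hat y_n$. With $f=q-\hat q$, two steps of (2.2) give
$$z_{n+2}=M^2(y_n-\hat y_n)+Mf_n+f_{n+1}.$$
The vectors $z_0$ and $z_1=Mz_0+f_0$ are bounded on $\mathcal D_R$. So $\|z_n\|\le C_R\delta^n$, the same holds for $v_n$, and (1.2) follows from (2.2). ∎

The second tool is a family of test disturbances. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $J=[s,s+h)$ with $h\le\ell$, put
$$\psi_J(t)=h^{k-1}\psi\big((t-s)/h\big).$$
The choice $q=\psi_J$ corresponds to a disturbance $p$ supported in $J$, whose norm is bounded independently of $J$. Normalize $\psi$ so that this norm is at most one. Then every locally finite sum $q=\sum a_i\psi_{J_i}$ with $\sum|a_i|\le R$ defines a datum at rest in $\mathcal D_R$.

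We have $\|\psi_J\|_{L^2}=c_0h^{k-1/2}$ with $c_0>0$. So for all $f\in L^2(J)$ and $a>0$,
$$\max_\pm\|f\pm a\psi_J\|_{L^2(J)}\ge c_0\,a\,h^{k-1/2}.\tag{2.5}$$

## 3 Time-triggered case

In this section $d>0$ and $\gamma_0=2d/(2k-1)$. For $\gamma>0$, call a sequence of instants *$\gamma$-fast* if
$$t_{j+1}-t_j=O(e^{-\gamma t_j}).$$
An example is $t_j=\gamma^{-1}\log(1+j)$, for which $N(T)=\lfloor e^{\gamma T}\rfloor-1$. In a $\gamma$-fast sequence, every gap meeting $[t,\infty)$ has length at most $Ce^{-\gamma t}$ when $t\ge t_1$. Hence, for $t\ge t_1$,
$$[t,t+h)\text{ contains at least }c\,h\,e^{\gamma t}-1\text{ instants of each parity of index.}\tag{3.1}$$

### 3.1 Feedback design

Take a $\gamma_0$-fast clock. At $t_j$ the sensor sends the Taylor polynomial of $q$ of degree $k-1$. The receiver uses it as $\hat q$ on $[t_j,t_{j+1})$, with $\hat q=0$ before $t_1$. Taylor's formula gives
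$$|q(t)-\hat q(t)|\le(t-t_j)^{k-1}\int_{t_j}^t|q^{(k)}|.\tag{3.2}$$
Since $(t_{j+1}-t_j)^{2k-1}\le Ce^{-2dt_j}$ and the gaps are bounded,
$$\int_{t_1}^\infty e^{2dt}|q-\hat q|^2\,dt\le C\sum_j\Big(\int_{t_j}^{t_{j+1}}|q^{(k)}|\Big)^2\le CR^2.$$
At the first tick in $I_n$ the sensor also sends $\hat y_n=y_n$. For the finitely many $I_n$ without a tick, put $\hat y_n=0$. Then (2.4) holds.

### 3.2 Lower bound

**Proposition 3.1.** *If a self-triggered controller weakly achieves $d$ on $\mathcal D_R$, then some datum at rest in $\mathcal D_R$ produces a $\gamma_0$-fast sequence of instants.*

**Proof.** Suppose not, and put $h_j=\min\{t_{j+1}-t_j,\ell\}$. For every datum at rest in $\mathcal D_R$, the sequence
$$h_j^{k-1/2}e^{dt_j}=(h_je^{\gamma_0t_j})^{k-1/2}$$
is then unbounded.

Start from $q^0=0$, and suppose that $q^{i-1}$ has been built on intervals $J_1,\dots,J_{i-1}$. Among the instants that it produces, choose $t_j\ge i$ to the right of these intervals, with $h_j^{k-1/2}e^{dt_j}\ge4^i$. Put $s_i=t_j$ and $J_i=[t_j,t_j+h_j)$.

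All data at rest that agree with $q^{i-1}$ up to time $s_i$ produce the same transmissions in $[0,t_{j+1})$. They therefore produce the same $W$ on $J_i$. By (2.5), one of the choices $q^i=q^{i-1}\pm R2^{-i}\psi_{J_i}$ gives
$$\|v\|_{L^2(J_i)}\ge c_0R\,2^ie^{-ds_i}.$$
The limit of the $q^i$ defines a datum in $\mathcal D_R$. It agrees with $q^i$ up to the end of $J_i$, so it satisfies all these inequalities. This contradicts (2.3). ∎

### 3.3 Conclusion

For a clock, the instants in Proposition 3.1 do not depend on the datum. Combining it with Section 3.1, Lemma 2.2 and (3.1) gives the first main result.

**Theorem 3.1.** *Consider case DD or DN, with $\lambda,\alpha,\beta\in L^\infty(0,L)$, integers $1\le r\le k$, and $d>0$. For a given clock, the following are equivalent.*

1. *Some controller on this clock weakly achieves $d$ on some ball $\mathcal D_R$.*
2. *Some controller on this clock achieves $d$.*
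3. *$t_{j+1}-t_j=O(e^{-2dt_j/(2k-1)})$.*

*Moreover, every self-triggered controller that weakly achieves $d$ on $\mathcal D_R$ satisfies $N_R(T)\ge c\,e^{2dT/(2k-1)}$ for large $T$. A clock attains this order.*

## 4 Event-triggered case

Again $d>0$.

### 4.1 Feedback design

Put $\hat q=0$ on $I_0$ and $\hat y_0=0$. For $n\ge1$, the sensor transmits at time $n\ell$, and includes $\hat y_n=y_n$ in that message. After a transmission at $t_j\in I_n$, it transmits again at the first $t\in I_n$, if there is one, such that
$$(t-t_j)+\int_{t_j}^t|q^{(k)}|=\delta^{n/k}.$$
Every message contains the current Taylor polynomial of $q$, used as in Section 3.1.

By (3.2), $|q-\hat q|\le\delta^n$ on $I_n$, so (2.4) holds. On $\mathcal D_R$, the interval $I_n$ contains at most $1+(\ell+R)\delta^{-n/k}$ transmissions. Summing over $n$ gives $N_R(T)\le C_Re^{dT/k}$.

### 4.2 Lower bound

The absence of a transmission also informs the receiver. We therefore build a disturbance that, in each short slot, forces either a transmission or an error.

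**Proposition 4.1.** *If a sampled controller weakly achieves $d$ on $\mathcal D_R$, then $\liminf_{T\to\infty}e^{-dT/k}N_R(T)>0$.*

**Proof.** Suppose that the lower limit is zero. Since $N_R$ is nondecreasing, there are integers $n_1<n_2<\cdots$ such that
$$\nu_i:=2N_R((n_i+1)\ell)+2\quad\text{satisfies}\quad\nu_i^k\le4^{-i}\delta^{-n_i}.$$
Divide $I_{n_i}$ into $\nu_i$ equal half-open slots. On each slot $J$, set $q=\pm a_i\psi_J$ with $a_i=R2^{-i}/\nu_i$. Set $q=0$ elsewhere. Every choice of signs gives a datum at rest in $\mathcal D_R$.

Choose the signs from left to right. On reaching a slot $J$, compare the two data that use the signs already chosen, take the two possible values on $J$, and vanish afterwards. By (C1), they produce the same transmissions before $J$.

- If one of them produces a transmission in $J$, keep its sign.
- Otherwise, (C2) shows that they produce the same $W$ on $J$. Keep the sign supplied by (2.5), and call the slot *silent*.

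Later choices do not change what happens in $J$. The final datum produces fewer than $\nu_i/2$ transmissions in $I_{n_i}$, so at least half of its slots there are silent. Thus
$$\|v_{n_i}\|^2\ge\frac{\nu_i}2\,c_0^2a_i^2\Big(\frac\ell{\nu_i}\Big)^{2k-1}=c\,4^{-i}\nu_i^{-2k}\ge c\,4^i\delta^{2n_i}.$$
This contradicts (2.3). ∎

### 4.3 Conclusion

Section 4.1, Lemma 2.2 and Proposition 4.1 give the second main result.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, there is a sampled controller that achieves $d$ and satisfies $N_R(T)\le C_Re^{dT/k}$ for all $R,T>0$. Every sampled controller that weakly achieves $d$ on $\mathcal D_R$ satisfies $N_R(T)\ge c\,e^{dT/k}$ for large $T$.*

## 5 Binary case

We now allow every real $d$ such that
$$\gamma=\max\Big\{\frac{2d}{2k-1},\frac{d+\bar\lambda}r\Big\}>0.$$
A negative $d$ prescribes a growth rate. We first show that, up to time $n\ell$, the plant amplifies all but polynomially many directions by about $\rho$ per period.

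**Lemma 5.1.** *For each $n\ge1$ there are an operator $M_n$ and a subspace $V_n\subset Y$ with $\dim V_n\le Cn^3$ such that, for $0\le i\le n$ and $y\in Y$,*
$$(M^i-M_n^i)y\in V_n,\qquad \tfrac12\rho^i\|y\|\le\|M_n^iy\|\le2\rho^i\|y\|.$$

**Proof.** The $j$-th singular value of $K$ is at most $Cj^{-1/2}$. So $K=K'+K''$, with $\|K'\|\le\rho/(3n)$ and $\operatorname{rank}K''\le Cn^2$. Put
$$M_n=\sigma\rho I+K',\qquad V_n=\sum_{j<n}M^jK''Y.$$
The first claim follows from $M^i-M_n^i=\sum_{j<i}M^jK''M_n^{i-1-j}$. The second follows from $(1-\frac1{3n})^n\ge\frac12$ and $(1+\frac1{3n})^n\le2$. ∎

### 5.1 Feedback design

Take a $\gamma$-fast clock. The odd ticks will carry $\hat q$, and the even ticks will carry $\hat y_n$.

**Tracking the disturbance.** The function $q^{(k-1)}$ may change by an amount of order one between two ticks, and the receiver does not know the size of the change. The next lemma handles this with a fixed alphabet. Its quantizer returns to the coarsest scale whenever it loses the signal. We use the maximum norm on $\mathbb R^k$.

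**Lemma 5.2.** *Let $a\ge1$, and let $A_1,A_2,\dots$ be given $k\times k$ matrices of norm at most $a$. There is a code that emits one symbol per step, from a finite alphabet depending only on $a$ and $k$, with the following properties. The $j$-th symbol depends on $w_1,\dots,w_j$, and the first $j$ symbols determine an estimate $\hat w_j$. For every $\mu>0$, if*
$$w_0=0,\qquad w_j=A_jw_{j-1}+\eta_j,\qquad\sum_j|\eta_j|\le\mu,$$
*then $\sum_j|w_j-\hat w_j|^2\le C(a,\mu)$.*

**Proof.** Let $\theta=1/(2a)$. Let $G\subset\mathbb R^k$ be a finite set containing $0$ such that every point of the unit ball is within $\theta^2$ of $G$. Start from $\hat w_0=0$ and $\Delta_0=D_0=1$. At step $j$, put $e_j=w_j-A_j\hat w_{j-1}$ and distinguish three types of step.

- *Zoom,* if $|e_j|\le\theta\Delta_{j-1}$. Set $\Delta_j=\theta\Delta_{j-1}$ and $D_j=D_{j-1}$.
- *Reset,* if $\theta\Delta_{j-1}<|e_j|\le D_{j-1}$. Set $\Delta_j=D_j=D_{j-1}$.
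- *Overflow,* if $|e_j|>D_{j-1}$. Set $\Delta_j=D_j=D_{j-1}/\theta$.

The symbol consists of the type and a point $\chi_j\in G$ nearest to $e_j/\Delta_j$. Put $\hat w_j=A_j\hat w_{j-1}+\Delta_j\chi_j$ and $\epsilon_j=|w_j-\hat w_j|$. Since $0\in G$,
$$\epsilon_j\le|e_j|\le a\epsilon_{j-1}+|\eta_j|.\tag{5.1}$$
Unless step $j$ is an overflow, we also have $\epsilon_j\le\theta^2\Delta_j$. This includes $j=0$. So if step $j$ is not a zoom and step $j-1$ is not an overflow, then $a\epsilon_{j-1}\le\theta\Delta_{j-1}/2<|e_j|/2$, and
$$|e_j|\le2|\eta_j|.\tag{5.2}$$

We next bound the number of overflows. Consider a maximal run of consecutive overflows starting at $j$. By (5.1) and (5.2), $|e_{j+i}|\le2\mu a^i$ throughout the run and at the step after it. If step $j+i$ in the run is the $\nu$-th overflow overall, then $i\le\nu-1$ and
$$(2a)^{\nu-1}=D_{j+i-1}<2\mu a^{\nu-1}.$$
Hence $2^{\nu-1}<2\mu$. It follows that a constant $C_*=C_*(a,\mu)$ bounds the number of overflows, all the $D_j$, and $|e_j|$ at every overflow and every step following one.

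Finally, divide the steps into cycles, starting a new cycle at $j=1$ and at each step that is not a zoom. For the cycle starting at $j$, let $m$ be $|e_j|$ plus the sum of the $|\eta_l|$ over its later steps. Within this cycle,
$$\epsilon_{j+i}\le a^im,\qquad\epsilon_{j+i}\le C_*\theta^i.$$
The first bound comes from (5.1). The second holds because each later step is a zoom. Multiplying them gives $\epsilon_{j+i}^2\le C_*m2^{-i}$, so the cycle contributes at most $2C_*m$. By (5.2) and $e_1=\eta_1$, the sum of $m$ over all cycles is at most $2\mu+C_*^2$. ∎

If $d\le0$, the choice $\hat q=0$ already satisfies the first part of (2.4). Suppose then that $d>0$. For a large constant $\Lambda$, put
$$\tau_j=\gamma_0^{-1}\log(\Lambda j),\qquad h_j=\tau_{j+1}-\tau_j\qquad(j\ge1).$$
Then
$$h_{j+1}\le h_j\le2h_{j+1},\qquad\frac\Lambda{2\gamma_0}e^{-\gamma_0\tau_j}\le h_j\le\frac\Lambda{\gamma_0}e^{-\gamma_0\tau_j}.$$
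Let $w_j=\big(h_j^{\,i-k+1}q^{(i)}(\tau_j)\big)_{0\le i<k}$. Taylor's formula gives $w_{j+1}=A_{j+1}w_j+\eta_{j+1}$. Here $A_{j+1}$ is upper triangular, with entries $(h_j/h_{j+1})^{k-1-i}/(l-i)!$ for $l\ge i$, and
$$\|A_{j+1}\|\le3\cdot2^{k-1},\qquad|\eta_{j+1}|\le2^{k-1}\int_{\tau_j}^{\tau_{j+1}}|q^{(k)}|.$$
With $A_1=0$ and $\eta_1=w_1$, Lemma 5.2 applies on $\mathcal D_R$ with $\mu=CR$.

The alphabet does not depend on $\Lambda$, and $\gamma\ge\gamma_0$. By (3.1), we can fix $\Lambda$ so that each $[\tau_j,\tau_{j+1})$ contains enough odd ticks to send the $j$-th symbol. Put $\hat q=0$ before $\tau_2$, and
$$\hat q(t)=h_j^{k-1}\sum_{i<k}\frac{(\hat w_j)_i}{i!}\Big(\frac{t-\tau_j}{h_j}\Big)^i\quad\text{on }[\tau_{j+1},\tau_{j+2}).$$
On that interval,
$$|q-\hat q|\le Ch_j^{k-1}\Big(|w_j-\hat w_j|+\int_{\tau_j}^{\tau_{j+2}}|q^{(k)}|\Big).$$
Since $h_j^{2k-1}\le Ce^{-2d\tau_j}$, squaring and summing gives $\int_0^\infty e^{2dt}|q-\hat q|^2\,dt\le C_R$. This proves the first part of (2.4).

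**Describing the state.** We use the following case of the theorem of Birman and Solomjak [12]. For an integer $m\ge1$ and a bounded interval, there is $C$ such that, for every $\epsilon>0$, the unit ball of $W^{m,1}$ is covered by at most $\exp(C\epsilon^{-1/m})$ balls of $L^2$ of radius $\epsilon$.

**Lemma 5.3.** *For $n\ge1$ and $\Theta\ge1$, there is a finite set $\mathcal C_n\subset Y$ that comes within $4\Theta\delta^n$ of $y_n$ for every datum in $\mathcal D_1$, and satisfies*
$$\log|\mathcal C_n|\le C\Theta^{-1/k}e^{\gamma n\ell}+Cn^4.$$
*The constant $C$ is independent of $n$ and $\Theta$.*

**Proof.** By Lemma 5.1,
$$y_n=M_n^nz_0+\sum_{j<n}M_n^{n-1-j}q_j+y_n',\qquad y_n'\in V_n,\quad\|y_n'\|\le C^n.$$
Approximate the first term within $\Theta\delta^n$, the $j$-th term of the sum within $\Theta\delta^n(j+1)^{-2}$, and $y_n'$ within $\delta^n$. These errors add up to at most $4\Theta\delta^n$.

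The pair $(u_0',u_1)$ is bounded in $W^{r,1}\times W^{r,1}$, and each $q_j$ is bounded in $W^{k,1}$. The quoted theorem and a volume bound in $V_n$ give
$$\log|\mathcal C_n|\le C\Big(\frac{\rho^n}{\Theta\delta^n}\Big)^{1/r}+C\sum_{j<n}\Big(\frac{(j+1)^2\rho^{n-1-j}}{\Theta\delta^n}\Big)^{1/k}+Cn^4.$$
The first term has the required bound, because $r\le k$ and $(\rho/\delta)^{1/r}\le e^{\gamma\ell}$.

If $\rho>1$, then $\gamma>0$ implies $\rho/\delta>1$. The sum is then at most $C\Theta^{-1/k}(\rho/\delta)^{n/k}\le C\Theta^{-1/k}e^{\gamma n\ell}$. If $\rho\le1$, then $d>0$, and the sum is at most $\Theta^{-1/k}n^3e^{dn\ell/k}$. This suffices, since $d/k<\gamma_0\le\gamma$. ∎

Use the codebook $\{0\}\cup\bigcup_{m=1}^nm\,\mathcal C_n$. By (3.1), $I_n$ contains at least $c\,e^{\gamma n\ell}$ even ticks for large $n$. Choose first $\Theta$ and then $n_0$ so that, for $n\ge n_0$, these ticks can carry the index of any codeword.

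For $n\ge n_0$, the sensor sends during $I_n$ a codeword $\hat y_n$ nearest to $y_n$. For $n<n_0$, put $\hat y_n=0$. On $\mathcal D_R$, linearity gives
$$\|y_n-\hat y_n\|\le4\Theta\lceil R\rceil\delta^n\qquad\text{for }n\ge\max\{n_0,\lceil R\rceil\}.$$
For the remaining $n$, the error is at most $\|y_n\|\le C_R$. This completes (2.4). The code does not use the value of $R$.

### 5.2 Lower bound

**Proposition 5.1.** *Let $d+\bar\lambda>0$. If a binary controller weakly achieves $d$ on $\mathcal D_R$, then $N(T)\ge c\,e^{(d+\bar\lambda)T/r}$ for large $T$. When $r=k$, it suffices to assume the decay for data at rest.*

**Proof.** Let $Z=\{f\in H_0^r(0,L):\int f=0\}$. We associate a datum with each $f\in Z$.

- If $r<k$, take $(u_0,u_1,p)=(0,f,0)$ and put $\iota=0$.
- If $r=k$, take the datum at rest with $q=f$, extended by zero, and put $\iota=1$.

In both cases $y_n=M^{n-\iota}Qf$ for $n\ge1$, where $Q:L^2(0,L)\to Y$ is bounded and $\|Qf\|\ge c\|f\|_{L^2}$. The datum belongs to $\mathcal D_R$ when $f$ lies in a small open ball $\mathcal B\subset Z$ centered at zero.

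By hypothesis, $\mathcal B$ is the union over $A\in\mathbb N$ of the sets
$$\mathcal B_A=\{f\in\mathcal B:\|z_n\|\le A\delta^n\text{ for all }n\}.$$
By Baire's theorem, the closure of some $\mathcal B_A$ contains a closed ball of $Z$, with center $f_*$ and radius $s>0$.

Fix $n\ge1$ and put $N=N(n\ell)$. If $f,f'\in\mathcal B_A$ produce the same first $N$ bits, then by (C2) they produce the same command on $(0,n\ell)$. Subtracting the two states gives
$$\|M^{n-\iota}Q(f-f')\|\le2A\delta^n.\tag{5.3}$$

Let $\nu=N+1+\dim V_n$. Divide $(0,L)$ into $\nu$ equal intervals $J$, and let $\Psi\subset Z$ be the span of the corresponding $\psi_J$. Their supports are disjoint, so $\|f\|_{H^r}\le C_1\nu^r\|f\|_{L^2}$ on $\Psi$. By Lemma 5.1, the subspace
$$\Psi'=\{f\in\Psi:(M^{n-\iota}-M_n^{n-\iota})Qf=0\}$$
has dimension at least $N+1$, and on it
$$\|M^{n-\iota}Qf\|\ge c_1\rho^n\|f\|_{L^2}.$$

Put $\epsilon=s/(C_1\nu^r)$. Comparing volumes, the $L^2$ ball of radius $\epsilon$ in $\Psi'$ contains $2^{N+1}$ points at mutual distance at least $\epsilon/2$. Their translates by $f_*$ lie in the closure of $\mathcal B_A$. Replacing them by close enough elements of $\mathcal B_A$, we obtain $2^{N+1}$ elements whose images under $M^{n-\iota}Q$ are at mutual distance at least $c_1\rho^n\epsilon/4$.

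Two of these elements produce the same $N$ bits. Then (5.3) gives $\nu^r\ge c(\rho/\delta)^n$, so
$$N(n\ell)\ge c\,e^{(d+\bar\lambda)n\ell/r}-Cn^3.$$
The claim follows because $N$ is nondecreasing. ∎

### 5.3 Conclusion

**Theorem 5.1.** *Consider case DD or DN, with $\lambda,\alpha,\beta\in L^\infty(0,L)$ and integers $1\le r\le k$. Let $d\in\mathbb R$ satisfy*
$$\gamma=\max\Big\{\frac{2d}{2k-1},\frac{d+\bar\lambda}r\Big\}>0.$$

1. *Every binary controller that weakly achieves $d$ on some ball $\mathcal D_R$ satisfies $N(T)\ge c\,e^{\gamma T}$ for large $T$.*
2. *Every clock with $t_{j+1}-t_j=O(e^{-\gamma t_j})$ carries a binary controller that achieves $d$.*

*In particular, for $\kappa>0$, the best rate of a binary controller on the clock $t_j=\kappa^{-1}\log(1+j)$ is attained and equals*
$$d_*=\min\Big\{\Big(k-\frac12\Big)\kappa,\ r\kappa-\bar\lambda\Big\}.$$

**Proof.** Part 1 follows from Theorem 3.1 if the maximum equals its first entry, and from Proposition 5.1 otherwise. Part 2 follows from Section 5.1 and Lemma 2.2. For the last statement, note that $\gamma=\kappa$ when $d=d_*$, and $\gamma>\kappa$ when $d>d_*$. ∎

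**Remark 5.1.** Suppose that $\bar\lambda>0$ and that $N(T)$ grows subexponentially. Theorem 5.1 excludes every rate $d>-\bar\lambda$. So for each $\epsilon>0$, some arbitrarily small datum makes $e^{-2(\bar\lambda-\epsilon)t}E(t)$ unbounded. Such a channel cannot lower the worst-case growth exponent below that of the uncontrolled high frequencies.

**Remark 5.2.** The disturbances used in the lower bounds vanish at $t=0$, together with the derivatives required in [3], and satisfy $|p|\le R$. With the values of $k$ in Table 2 and small $R$, they meet all the assumptions made on $p$ in [3]. Nonzero initial conditions are used only in Proposition 5.1 with $r<k$. Imposing finitely many continuous linear compatibility conditions on $Z$ changes nothing there, since it only adds a constant to $\nu$.

## 6 Concluding remarks

The continuous measurement in [3] can be replaced by discrete transmissions, but their number must grow exponentially, at the rates in Table 2. For a binary channel there are two separate obstacles. The term $2d/(2k-1)$ comes from the wait between two ticks. The term $(d+\bar\lambda)/r$ comes from the fine detail of old data, which the string keeps amplifying. For a string starting at rest in case DN with $k=3$, the second obstacle dominates exactly when $d<5\bar\lambda$.

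The lower bounds also apply to more restricted controllers, such as those with zero-order hold or output measurements. We do not claim that those controllers reach the same exponents. Our constructions need exact coefficients, noise-free derivatives of $q$ up to order $k-1$, and unrestricted computation. Theorem 5.1 identifies the least number of bits, but it does not classify every irregular clock. Bits are counted only for clocks, because a freely chosen transmission instant can itself carry unlimited information.

## References

[1] G. N. Nair and R. J. Evans, Exponential stabilisability of finite-dimensional linear systems with limited data rates, *Automatica* 39 (2003).

[2] F. Colonius, Minimal bit rates and entropy for exponential stabilization, *SIAM J. Control Optim.* 50 (2012).

[3] P. Guzmán, A. Huerta and H. Parada, Rapid stabilization for a wave equation with boundary disturbance, arXiv:2510.04893.

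[4] A. Smyshlyaev, E. Cerpa and M. Krstic, Boundary stabilization of a 1-D wave equation with in-domain antidamping, *SIAM J. Control Optim.* 48 (2010).

[5] R. Córdova, P. Guzmán and H. Parada, Stabilization of a wave equation with boundary disturbance and dynamic boundary condition, arXiv:2612.48500.

[6] J.-P. Humaloja and L. Paunonen, Active disturbance rejection for boundary control systems, arXiv:2607.19144.

[7] A.-M. Hoock, Topological and invariance entropy for infinite-dimensional linear systems, *J. Dyn. Control Syst.* 20 (2014).

[8] I. Karafyllis and M. Krstic, Sampled-data boundary feedback control of 1-D hyperbolic PDEs with non-local terms, arXiv:1702.08661.

[9] A. Tanwani, C. Prieur and S. Tarbouriech, Disturbance-to-state stabilization and quantized control for linear hyperbolic systems, arXiv:1703.00302.

[10] M. Wakaiki, Stabilization of infinite-dimensional systems under quantization and packet loss, arXiv:2405.00911.

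[11] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy, Observer-based event-triggered control of infinite-dimensional linear systems, arXiv:2610.37069.

[12] M. Sh. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Math. USSR-Sb.* 2 (1967).

[13] R. A. DeVore, Nonlinear approximation, *Acta Numerica* 7 (1998).

[14] R. W. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, *IEEE Trans. Automat. Control* 45 (2000).

[15] D. L. Russell, Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions, *SIAM Rev.* 20 (1978).

[16] A. F. Neves, H. de S. Ribeiro and O. Lopes, On the spectrum of evolution operators generated by hyperbolic systems, *J. Funct. Anal.* 67 (1986).
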